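# The Worst-Case Price of Low Regret in Hierarchical Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hierarchical Inference (HI), a device either accepts the output of a small local model or pays to offload the sample, and it learns only from what it offloads. When local accuracy increases with confidence, $O(\log T)$ regret is attainable, with a constant that grows with the number $K$ of confidence levels. We study how far the regret on a given instance can be lowered while the worst-case regret over all monotone accuracy curves stays below $B$. We prove a finite-time lower bound for each instance, and give a policy that matches it up to logarithmic factors in $B$. When accuracy crosses the break-even point linearly, as it does for a calibrated model, the bounds match up to constants for $B\gtrsim\sqrt{T\log(KT)}$. The optimal regret is then of order
$$K\log\Big(1+\frac{\max\{T/K,\;T^{2/3}\}}{KB}\Big).$$
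In particular, $O(\log T)$ regret with a constant free of $K$ forces worst-case regret $\Omega(T^{2/3}/\log T)$. Among near-minimax policies, the best regret on a calibrated model is not monotone in $K$. Up to logarithmic factors, it rises to $T^{1/4}$ at $K=T^{1/4}$ and then falls to $T^{1/6}$.

**Index Terms.** Hierarchical Inference, Online Learning, Lower Bounds, One-Sided Feedback

## I. Introduction

A small classifier on an end-device answers quickly and cheaply, but it errs more often than a large classifier on an edge-server. Hierarchical Inference (HI) combines the two. The small Local-ML model sees every sample and reports a confidence value. The device offloads the sample to the large Remote-ML model when this value is below a threshold.

Early HI systems fixed the threshold offline [2]. This is optimal when deployment matches training, but can incur linear regret otherwise. The online policies of [3], [4] guarantee regret of order $T^{2/3}$ over $T$ samples. Chattopadhyay, Sutar, Champati and Moharir [1] then modeled local accuracy as a non-decreasing function of confidence. They gave two policies with $O(\log T)$ regret, HI-LCB and HI-LCB-lite, and an $\Omega(\log T)$ lower bound that uses a single confidence level.

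That lower bound leaves open the dependence on the number $K$ of levels, which can be large in practice. For a calibrated model, the upper bounds of [1] are of order $K\log K\log T$. There appears to be much room for improvement. Parametric curves can be learned with logarithmic regret even from a continuous covariate [8], and a designer often knows the accuracy curve from training data. Such knowledge may, however, be wrong at deployment. We therefore ask: *How small can the regret on a given instance be, if the policy must remain reliable for every monotone accuracy curve?*

### A. Our Contributions

*Modeling Contribution.* We associate with each instance an explicit function $\Psi(r)$. It measures the harm done by a monotone deviation that cannot be detected within a regret budget $r$.

*Algorithmic and Analytical Contributions.*

- Every policy with regret of order $r$ on an instance has worst-case regret $\Omega(\Psi(r))$ (Theorem 1). This holds for all $T$ and $K$, even with known arrival and cost distributions.
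- Our policy HI-Audit has regret $O(r)$ on that instance and worst-case regret $\tilde O(\Psi(r)+\sqrt T)$, even under adversarial arrivals (Theorem 2).
- For curves with a linear crossing, we determine the trade-off up to constants (Theorem 3). When $K\ge T^{1/3}$, the product of the two regrets along it is of order $T^{2/3}$.
- On calibrated models with $\sqrt T\le K\le T$, one policy attains this trade-off, up to an additive $O(\log^2T)$, without knowing the offloading cost (Theorem 4).

### B. Related Work

HI feedback is a form of apple tasting [6], where exponential weights gives regret $O(\sqrt{T\log N})$ against $N$ experts [7]. Saketos et al. [5] study deferral with $K$ confidence levels and a queue. They prove an asymptotic instance-dependent lower bound and a $\sqrt{KT}$ minimax lower bound, with nearly matching upper bounds. Their accuracy curves are unrestricted, so those lower bounds do not apply to the monotone class.

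Goldenshluger and Zeevi [8] obtain logarithmic regret for a parametric one-armed bandit with a covariate. Chatterjee and Sen [9] obtain minimax rates for contextual bandits with monotone rewards. To our knowledge, the trade-off between instance regret and worst-case regret has not been determined in a monotone model.

With full feedback, constant regret against one favored expert is almost free [10], [11]. The result closest in form to ours is Lattimore's Pareto frontier for bandits [12]. With two arms, it says that the worst-case regrets against the two arms have product $\Omega(T)$. Related costs of adaptation arise in continuum-armed bandits [13] and in estimation [14]. Our problem differs because samples below the threshold are observed at no regret, and monotonicity carries part of their information above it. This produces the exponents $2/3$ and $1/6$.

Several of our tools are standard. We use change of measure [15] in its data-processing form [16], and Wald's sequential tests [17]. The balance of bias and noise in (3) is familiar from confidence bands for monotone curves [18].

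## II. Setting

### A. Inference Task

We use the model of [1]. The confidence levels are $\phi_1<\dots<\phi_K$, and the sample in slot $t$ has level $i_t$. Let $\eta_t\in\{0,1\}$ indicate that its local inference is incorrect. Given $i_t=i$, we have $\Pr(\eta_t=0)=f_i$ independently of the past, where $f_1\le\dots\le f_K$.

### B. Algorithmic Challenge and Cost Model

After seeing $i_t$, the policy accepts ($D_t=0$) or offloads ($D_t=1$). Accepting costs $\eta_t$ and reveals nothing. Offloading costs $\Gamma_t$ and reveals $(\eta_t,\Gamma_t)$. The costs $\Gamma_t\in[0,1]$ are i.i.d. with mean $\gamma$ and independent of the samples. Policies may randomize and may know $T$.

Let $Z_t=\Gamma_t-\eta_t\in[-1,1]$. Its mean at level $i$ is the signed gap $g_i=f_i-1+\gamma$, which is non-decreasing in $i$. The optimal static threshold accepts exactly the levels with $g_i>0$.

### C. Arrival Processes

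Under *adversarial arrivals*, $(i_t)$ is an arbitrary fixed sequence. Under *stochastic arrivals*, it is i.i.d. with $\Pr(i_t=i)=w_i>0$. An *instance* $\nu$ consists of $w$, $f$ and the law of $\Gamma_t$.

We index levels by quantiles. Put $W_0=0$ and $W_i=w_1+\dots+w_i$, and define
$$G(u)=g_i\ \text{ for }u\in[W_{i-1},W_i),\qquad u^*=\sum_{i:\,g_i\le0}w_i .$$
Thus $G\le0$ on $[0,u^*)$ and $G>0$ on $[u^*,1)$.

### D. Performance Metrics

Write $x^\pm=\max\{\pm x,0\}$. The regret against the optimal static threshold is
$$\mathbb E\sum_{t=1}^T\big[g_{i_t}^+D_t+g_{i_t}^-(1-D_t)\big].\tag{1}$$
Let $R^S_\pi(\nu)$ be the regret of $\pi$ on $\nu$ under stochastic arrivals, and let $B^S_\pi=\sup_\nu R^S_\pi(\nu)$. Let $B^A_\pi$ be the supremum of (1) over all monotone $f$, cost laws and arrival sequences. Then $B^S_\pi\le B^A_\pi$. Our lower bounds concern $B^S_\pi$, and our upper bounds concern $B^A_\pi$.

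Logarithms are natural, a tilde hides factors logarithmic in $KT$, and
$$M=3\sqrt{T\log(2KT)}.$$

## III. Our Policy: HI-Audit

HI-Audit takes a nominal instance $\nu$ and a regret budget $r$. We first define the quantities that govern both the policy and the lower bound.

**Definition 1.** For $r\ge1$, let
$$a(r)=\max\Big\{a\in[0,1]:\ T\int_0^aG^+(u)\,du\le r\Big\},\tag{2}$$
$$\epsilon(r)=\min_{0\le v<a(r)}\Big\{G^-(v)+\frac1{\sqrt{T(a(r)-v)}}\Big\}.\tag{3}$$
If $a(r)=1$, let $h(r)=0$. Otherwise let $h(r)\in(0,1-a(r))$ be the unique solution of
$$\int_{h(r)}^{1-a(r)}\frac{dx}{x\,G(a(r)+x)}=r.\tag{4}$$
Finally, let $\Psi(r)=T\,\epsilon(r)\,h(r)$.

A budget $r$ pays for offloading every quantile below $a$. By monotonicity, these samples show that the gaps above $a$ are at least about $-\epsilon$. A further budget $r$ pays for checking the quantiles above $a+h$. What remains unchecked is a deviation of depth $\epsilon$ and width $h$, which would cost $\Psi$.

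The minimum in (3) is attained at the left endpoint of a level. Since $a(r)\ge1/T$, taking $v=0$ gives $\epsilon(r)\le2$. The function $a$ is non-decreasing, so $\epsilon$, $h$ and $\Psi$ are non-increasing.

When the nominal instance is discredited, HI-Audit switches to a known exponential-weights method [7].

**Lemma 1.** There is a policy, called the *fallback*, whose regret over at most $T$ slots is at most $\min\{M,T\}$ for every monotone $f$, cost law and arrival sequence.

### A. Tests and Alarms

In slot $t$, HI-Audit draws $U_t$ uniformly from the nominal interval $[W_{i_t-1},W_{i_t})$. It offloads if and only if $U_t<\theta_t$, where the threshold $\theta_t$ is set by the current test.

A *test* has an interval $I=[v,\theta)$, a tolerance $y\ge1$, and possibly a target $\delta\in(0,1]$. While it runs, $\theta_t=\theta$. Let $\tau$ be the number of slots since it began. Let $N$ be the number of these slots with $U_t\in I$, and let $Y$ be the sum of $Z_t$ over those $N$ slots. After each slot:

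- the test *fails* if $Y\le-y$ or $N\le|I|\tau/2-y$;
- otherwise, it *passes* if it has a target and $Y\ge\delta N/2+2/\delta$.

Either outcome ends the test. Separately, an *alarm* is raised after slot $t$ if, for some level $k$, either of the following holds:
$$\sum_{t'\le t}D_{t'}Z_{t'}\mathbf 1\{i_{t'}\ge k\}\ge M,\tag{5}$$
$$\sum_{t'\le t}\big[(1-D_{t'})\mathbf 1\{i_{t'}\le k\}-(W_k-\theta_{t'})^+\big]\ge M.\tag{6}$$
Condition (5) detects wasteful offloading. Condition (6) detects arrivals that concentrate on accepted levels.

### B. The Policy

**Algorithm 1: HI-Audit$(\nu,r)$**

For $s=r,2r,4r,\dots$, as long as $s<M$, run the following *phase*.

1. Set $a=a(s)$, $\epsilon=\epsilon(s)$, $h=h(s)$ and $b_j=2^{-j}(1-a)$. Let $m$ be the least $j\ge0$ with $b_j\le4h$.
2. *Audit.* For $j=0,\dots,m-1$ in order, run a test with interval $[a+b_{j+1},a+b_j)$, tolerance $16s$ and target $\delta_j=G(a+b_{j+1})$.
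3. *Trust.* Let $v$ attain the minimum in (3). Run a test with interval $[v,a)$, tolerance $8T(a-v)\epsilon$ and no target.

A failed test ends the phase at once. If an alarm is raised, or $s$ reaches $M$, run the fallback in all remaining slots.

The tolerance in step 3 is at least $8\sqrt{T(a-v)}\ge8/\epsilon\ge4$.

**Remark 1.** Unlike the policies of [1], HI-Audit is randomized and uses the horizon. Its purpose is to show that the lower bound is attainable, and we have not optimized its constants.

## IV. Analytical Results and Discussion

Proof outlines are in Section V, and complete proofs are in the appendices. We begin with the lower bound.

**Theorem 1 (Lower Bound).** Let $\nu$ be any instance with $\kappa=\min\{\gamma,1-\gamma\}>0$. For every $T$, every $r\ge1$ and every policy $\pi$,
$$R^S_\pi(\nu)\le\frac{\kappa r}{32}\quad\Longrightarrow\quad B^S_\pi\ge\frac{\kappa}{240}\Psi(r).$$
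The instance that witnesses this has the same arrival and cost distributions as $\nu$.

**Theorem 2 (Upper Bound).** For every instance $\nu$ and every $r\ge1$, the policy $\pi=$ HI-Audit$(\nu,r)$ satisfies the following.

(a) For an absolute constant $C$,
$$B^A_\pi\le C\Big(M+\sum_{n\ge0:\ 2^nr<M}\Psi(2^nr)\Big).$$

(b) $R^S_\pi(\nu)\le122r$. More generally, if an instance $\tilde\nu$ has the same $w$ and gaps $g_i\le\tilde g_i\le g_i+\beta$, then
$$R^S_\pi(\tilde\nu)\le122r+9T\beta\sum_{i:\,|g_i|\le\beta}w_i .$$

The sum in (a) is at most $(1+\log_2M)\Psi(r)$. The two theorems therefore agree up to constant factors in $r$, one logarithmic factor in the worst-case regret, and the additive term $M$. We do not remove this logarithm for arbitrary curves. Part (b) shows that a lower confidence band for the curve can serve as the nominal curve.

For the following class, the logarithm disappears.

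**Definition 2.** Let $\rho\ge2$. An instance is *$\rho$-regular* if $\gamma,u^*\in[1/\rho,1-1/\rho]$ and
$$\frac1\rho\le\frac{|G(u)|}{|u-u^*|+1/K}\le\rho\qquad\text{for all }u\in[0,1).$$

The basic example is the *calibrated instance* $\nu_{\rm cal}$, which has $K$ even, $w_i=1/K$, $f_i=\phi_i=(i-\frac12)/K$ and $\Gamma_t=\frac12$. It is 4-regular.

**Theorem 3 (Regular Instances).** Let $\nu$ be $\rho$-regular, and put
$$\lambda=\max\{1/K,\ T^{-1/3}\},\qquad V(B)=K\log\Big(1+\frac{T\lambda}{KB}\Big).$$
There are $c,C>0$, depending only on $\rho$, such that:

(a) If $B\ge\sqrt T$, every policy with $B^S_\pi\le B$ has $R^S_\pi(\nu)\ge cV(B)-1$.

(b) If $B\ge CM$, HI-Audit with a suitable budget $r\le C(V(B)+1)$ has $B^A_\pi\le B$ and $R^S_\pi(\nu)\le C(V(B)+1)$.

*The price of logarithmic regret.* Suppose $K\ge\log T$ and $R^S_\pi(\nu)=O(\log T)$, with a constant free of $K$. Part (a), applied with $B=\max\{B^S_\pi,\sqrt T\}$, gives
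$$B^S_\pi=\Omega(T\lambda/\log T)=\Omega(T^{2/3}/\log T).$$
Part (b) attains this rate for $T^{1/3}\le K\le T$. Thus the dependence on $K$ in [1] can be removed, even on one regular instance, only by accepting worst-case regret of nearly $T^{2/3}$.

*The effect of quantization.* Take $B=CM$ and $K\le T$. The best regret on a regular instance is then as follows.

| Number of levels | Best regret of a near-minimax policy |
|---|---|
| $K\le T^{1/4}$ | $\tilde\Theta(K)$ |
| $T^{1/4}\le K\le T^{1/3}$ | $\tilde\Theta(\sqrt T/K)$ |
| $T^{1/3}\le K\le T$ | $\tilde\Theta(T^{1/6})$ |

In the first row, the $O(K\log K\log T)$ guarantee of [1] on $\nu_{\rm cal}$ is optimal up to logarithms. Beyond that row, it can be improved by a polynomial factor. The optimal threshold on $\nu_{\rm cal}$ costs $3/8$ per sample for every even $K$, so the table also compares total costs.

The decrease after $K=T^{1/4}$ is due to monotonicity. Call a curve *single-crossing* if its gaps are non-positive up to some level and positive after it. A threshold is still optimal for such a curve, and (1) still holds.

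**Proposition 1.** Let $8\le r\le\min\{K,T^{1/3}/4\}$. Every policy with $R^S_\pi(\nu_{\rm cal})\le r$ has regret at least $cT/r^2$ on some single-crossing curve with the same arrivals and costs. Here $c>0$ is absolute.

Hence, for $T^{1/4}\le K\le T$, a policy with regret $\tilde O(\sqrt T)$ on all single-crossing curves has regret $\tilde\Omega(T^{1/4})$ on $\nu_{\rm cal}$.

Our last result attains the trade-off when the optimal threshold must itself be learned.

**Theorem 4 (Unknown Offloading Cost).** There is an absolute constant $C$ with the following property. If $\max\{8,\sqrt T\}\le K\le T$ and $B\ge CM$, a single policy has $B^A_\pi\le B$ and
$$R^S_\pi(\nu)\le C\big(T^{2/3}/B+\log^2T\big)$$
for every instance with $w_i=1/K$, $f_i=(i-\frac12)/K$ and $\gamma\in[\frac14,\frac34]$.

## V. Proof Outlines

### A. Proof of Theorem 1

We flatten the curve at a depth of order $\epsilon$, up to a quantile $a+x$. Samples with gaps near zero reveal only a constant amount of information about this change. Missing the change costs about $T\epsilon x$, so the policy must collect information of order $\log(T\epsilon x/B^S_\pi)$ from the levels up to $a+x$. One unit of information at gap $g$ costs regret of order $1/g$. Combining these constraints over all $x$ gives the integral (4).

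### B. Proof of Theorem 2

On the nominal instance, audit test $j$ costs $O(1/\delta_j)$, and (4) bounds the sum of these costs. A phase fails with probability at most $1/4$, while its budget only doubles.

On another instance, suppose the negative gaps extend to $a+x$. The audit then passes with probability $O(h^2/x^2)$. If it passes, the trust step loses $O(T\epsilon x)$ in expectation. Its overall contribution is therefore $O(\Psi)$ for every $x$.

### C. Proofs of Theorems 3 and 4

For a regular instance and the relevant budgets $r\le K$, we have $\epsilon\asymp\lambda$ and $h\asymp1/r$, so $\Psi\asymp T\lambda/r$. For $r>K$, the width decays exponentially in $r/K$. Solving $\Psi(r)=B$ gives $V(B)$. For Theorem 4, we restart HI-Audit on doubling epochs with a lower confidence bound on $\gamma$.

## VI. Conclusions

In monotone HI, low regret on one instance has a worst-case price, given by the depth and width of the deviation that the policy cannot afford to detect. On a finely quantized calibrated model, the two regrets have product $T^{2/3}$. It remains open to remove the logarithmic gap for arbitrary curves, and to attain the trade-off with the constant per-sample computation of HI-LCB-lite.

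## Appendix A

### A. Proof of Theorem 1

Fix $\pi$. Let $p_i\in[0,1]$ be such that $Tw_ip_i$ is the expected number of offloads at level $i$ under $\nu$. Put $p(u)=p_i$ on $[W_{i-1},W_i)$.

**Lemma 2.** Let $\nu'$ be obtained from $\nu$ by changing some of the $f_i$ to values $f'_i\in[\kappa/2,1-\kappa/2]$, not necessarily monotonically. Let $J$ be a nonempty set of levels with $p_i\le1/2$, and let $w(J)$ be its mass. If $A'_J$ is the expected number of accepted samples with levels in $J$ under $\nu'$, then
$$\log\frac{Tw(J)}{4A'_J}\le\frac{8T}\kappa\sum_iw_ip_i(g_i-g'_i)^2 .$$

*Proof.* The Bernoulli divergence satisfies $\mathrm{kl}(x,x')\le(x-x')^2/(x'(1-x'))$. By the chain rule, the divergence $\mathcal D$ from the law of the history under $\nu$ to its law under $\nu'$ satisfies
$$\mathcal D\le\frac{4T}\kappa\sum_iw_ip_i(g_i-g_i')^2 .$$

Let $q_t$ and $q'_t$ be the probabilities of $D_t=0$ given $i_t\in J$ under $\nu$ and $\nu'$. The level $i_t$ is independent of the past and has the same law under both. Data processing therefore gives $\mathrm{kl}(q_t,q_t')\le\mathcal D$. By convexity, the same bound holds for the time averages $q\ge1/2$ and $q'=A'_J/(Tw(J))$. Finally,
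$$\mathrm{kl}(q,q')\ge q\log\frac1{q'}-\log2\ge\frac12\log\frac1{4q'}.\qquad\blacksquare$$

*Proof of Theorem 1.* Write $R=R^S_\pi(\nu)$ and $B=B^S_\pi$, and drop the argument $r$. If $a=1$, then $\Psi=0$. So assume $a<1$, and put $d=a-u^*$. Then
$$T\int_0^1pG^+\le R\le\frac r2,\qquad r=T\int_{u^*}^aG\le Td\,G(a).\tag{7}$$

*The alternatives.* Let $\xi=\kappa\epsilon/8\le\kappa/4$. For each $k$ with $W_k>a$, define $\nu^k$ by
$$g^k_i=\min\{g_i,-\xi\}\ \text{ for }i\le k,\qquad g^k_i=g_i\ \text{ for }i>k .$$
This curve is monotone. Every changed accuracy equals $1-\gamma-\xi\in[\kappa/2,1-\kappa/2]$. For $i\le k$,
$$(g_i-g_i^k)^2\le4\xi^2\,\mathbf 1\{|g_i|<\xi\}+4(g_i^+)^2.\tag{8}$$

*Levels with small gaps.* Let $v\le u^*$ be the left endpoint of the interval $\{u<a:G(u)>-\xi\}$. Since $G^-(v)\le\epsilon/2$, equation (3) gives $T(a-v)\le4/\epsilon^2$. By (7),
$$T\int_a^1p\le\frac R{G(a)}\le Td\le T(a-v).$$
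Consequently,
$$T\int_0^1p\,\mathbf 1\{|G|<\xi\}\le 2T(a-v)\le8/\epsilon^2.\tag{9}$$

*Levels that are mostly accepted.* The set $E=\{u\ge u^*:p(u)>1/2\}$ satisfies $T\int_EG\le2R\le r$. Since $G$ is positive and non-decreasing on $[u^*,1)$, (7) implies $|E|\le d$. Hence the set
$$J_k=\{i\le k:\ g_i>0,\ p_i\le1/2\}$$
has mass at least $W_k-u^*-d=W_k-a>0$. Under $\nu^k$, each acceptance in $J_k$ incurs regret $\xi$, so $A'_{J_k}\le B/\xi$.

*Combining the constraints.* Let $H_k=T\sum_{i\le k}w_ip_i(g_i^+)^2$. Lemma 2, (8) and (9) give $B>0$ and
$$\log\frac{T\xi(W_k-a)}{4B}\le4\kappa+\frac{32}\kappa H_k\le2+\frac{32}\kappa H_k .$$
Put $h_0=30B/(T\xi)$ and $F_k=\log\max\{1,(W_k-a)/h_0\}$. Since $4e^2<30$, we have $H_k\ge\kappa F_k/32$ for every $k$. Both sequences vanish when $W_k\le u^*$.

Sum by parts over the levels with $g_k>0$, using the convention $1/g_{K+1}=0$:
$$R\ge\sum_k\frac{H_k-H_{k-1}}{g_k}=\sum_kH_k\Big(\frac1{g_k}-\frac1{g_{k+1}}\Big)\ge\frac\kappa{32}\sum_k\frac{F_k-F_{k-1}}{g_k}.$$
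If $h_0<h$, the last sum equals $\int_{h_0}^{1-a}\frac{dx}{xG(a+x)}$, which exceeds $r$ by (4). This contradicts $R\le\kappa r/32$. Thus $h_0\ge h$, that is, $B\ge\kappa T\epsilon h/240$. $\blacksquare$

### B. Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* We adapt the argument of [7] to our costs. Let $\mu=\sqrt{\log(K+1)/(2T)}$. Regret never exceeds $T$, so we may assume $\mu\le1$.

Run exponential weights with rate $\mu$ on the rules "offload if $i_t\le k$", for $k=0,\dots,K$. Let $P_t$ be the weight distribution, and let $q_t$ be the weight of the rules that offload in slot $t$. Offload with probability $\bar q_t=\max\{q_t,\mu\}$, and use the loss estimates
$$\hat z_t(k)=\mathbf 1\{i_t\le k\}D_tZ_t/\bar q_t .$$
Since $|\mu\hat z_t|\le1$, the inequality $e^{-x}\le1-x+x^2$ on $[-1,1]$ gives, for every $k$,
$$\sum_t\big(\langle P_t,\hat z_t\rangle-\hat z_t(k)\big)\le\frac{\log(K+1)}\mu+\mu\sum_t\langle P_t,\hat z_t^2\rangle .$$
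The estimates are unbiased, and the conditional mean of $\langle P_t,\hat z_t^2\rangle$ is at most $q_t/\bar q_t\le1$. Using $\bar q_t$ in place of $q_t$ costs at most $\mu$ per slot. The regret is thus at most $\log(K+1)/\mu+2\mu T\le M$. $\blacksquare$

We use two standard facts below. Hoeffding's lemma gives $\mathbb Ee^{xZ}\le e^{x\mathbb EZ+x^2/2}$ for $Z\in[-1,1]$. Ville's inequality says that a nonnegative supermartingale started at 1 reaches $z$ with probability at most $1/z$.

Statements about a test or phase are conditional on the history at its start. A test may be cut short by an alarm or by the horizon. From now on, $\tau,N,Y$ denote its final values, except when we refer to them as processes. All stopping times are bounded by $T$.

For part (a), fix the true monotone gaps $g'$ and an arrival sequence. Put $G'(u)=g'_i$ on the nominal interval $[W_{i-1},W_i)$. Given the past and $U_t$, the mean of $Z_t$ is $G'(U_t)$. Let $[0,u')$ be the set where $G'<0$, and define
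$$\ell(\theta)=\int_\theta^1G'(u)^-\,du .$$

**Lemma 3.** A test with interval $I=[v,\theta)$ and tolerance $y$ satisfies
$$\mathbb E[\tau]\,\ell(\theta)\le\frac{8y\,(u'-\theta)^+}{|I|}.$$
If $\theta\le u'$, it passes with probability at most $1/4$.

*Proof.* The first claim is trivial if $\theta\ge u'$. Otherwise let $\zeta=-G'(\theta)\in(0,1]$, so that $\ell(\theta)\le\zeta(u'-\theta)$. The test had not failed before its last slot. Hence
$$Y\ge-y-1,\qquad |I|\tau/2\le N+y+1 .$$
Samples in $I$ have mean at most $-\zeta$, so optional stopping gives $\zeta\,\mathbb EN\le y+1$. Therefore $\zeta\,\mathbb E\tau\le4(y+1)/|I|\le8y/|I|$.

If $\theta\le u'$, the process $\exp(\delta Y-\delta^2N/2)$ is a supermartingale. Passing requires it to reach $e^2>4$. $\blacksquare$

**Lemma 4.** In a phase with budget $s$, we have $\mathbb E\sum_t\ell(\theta_t)\le1024s+512\Psi(s)$.

*Proof.* All thresholds in the phase are at least $a$, so assume $u'>a$. Let $j_0$ be the least $j\ge0$ with $a+b_j\le u'$. Then $u'-a\le2b_{j_0}$.

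Audit tests with $j<j_0$ contribute zero. By Lemma 3, audit test $j\ge j_0$ is reached with probability at most $4^{-(j-j_0)}$. It therefore contributes at most
$$4^{-(j-j_0)}\cdot8\cdot16s\cdot\frac{2b_{j_0}}{b_{j+1}}=512s\cdot2^{-(j-j_0)}.$$
These terms sum to at most $1024s$.

The trust step is reached with probability at most $4^{-(m-j_0)^+}$. It contributes at most
$$4^{-(m-j_0)^+}\cdot64T\epsilon\cdot2b_{j_0}\le128\,T\epsilon\,b_m\le512\,T\epsilon h.\qquad\blacksquare$$

*Proof of Theorem 2(a).* Consider the slots before the fallback. The sums in (5) and (6) never exceed $M+1$ in this period.

Let $k$ be the first level with $g'_k>0$, if there is one. By optional stopping, the expected final value of (5) for this $k$ is the regret due to offloads. That regret is therefore at most $M+1$.

For acceptances, put $c_k=(g'_k)^--(g'_{k+1})^-$, with $g'_{K+1}=0$. Then
$$c_k\ge0,\qquad \sum_kc_k\le1,\qquad (g'_i)^-=\sum_kc_k\mathbf 1\{i\le k\}.$$
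Multiplying the sums in (6) by $c_k$ and adding gives
$$\sum_t(1-D_t)(g'_{i_t})^-\le M+1+\sum_t\sum_kc_k(W_k-\theta_t)^+=M+1+\sum_t\ell(\theta_t).$$
Now apply Lemma 4 to each phase. The phase budgets sum to less than $2M$, and the fallback adds at most $M$. $\blacksquare$

For part (b), the arrivals have law $w$, so the $U_t$ are i.i.d. uniform on $[0,1)$. Let $\tilde G$ be the gap function of $\tilde\nu$, and put $\Lambda=T\beta\sum_{|g_i|\le\beta}w_i$.

**Lemma 5.** Under $\tilde\nu$, a phase with budget $s$ fails with probability at most $1/4$. Its expected regret is at most $20s+2\Lambda$.

*Proof.* For $j<m$ we have $b_{j+2}>h$, and $G(a+x)\le\delta_j$ for $x\in[b_{j+2},b_{j+1}]$. Thus (4) gives
$$\sum_{j<m}\frac1{\delta_j}\le\frac s{\log2}\le\frac{3s}2.\tag{10}$$

*Failure.* In any test, the process $\exp(|I|\tau/2-N)$ is a supermartingale, because
$$e^{|I|/2}\big(1-|I|(1-e^{-1})\big)\le1 .$$
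So the test fails through $N$ with probability at most $e^{-y}$.

In audit test $j$, samples in $I$ have mean at least $\delta_j$, so $\exp(-2\delta_jY)$ is a supermartingale. This test fails with probability at most
$$e^{-2\delta_jy}+e^{-y}\le2e^{-\delta_jy}\le\frac1{\delta_jy}.$$
Since $y=16s$, (10) bounds the sum of these probabilities by $3/32$.

In the trust step, the increments of $Y$ are i.i.d., with mean at least $-|I|G^-(v)$ and variance at most $|I|$. Its tolerance is
$$y=8T|I|G^-(v)+8\sqrt{T|I|}\ge4 .$$
By Kolmogorov's maximal inequality, $Y$ reaches $-y$ within $T$ slots with probability at most $1/64$. The total failure probability is at most $3/32+1/64+e^{-4}<1/4$.

*Regret.* Acceptances incur no regret, since $\tilde G\ge G>0$ on $[a,1)$. We also have
$$\tilde G^+\le2G^++2\beta\,\mathbf 1\{|G|\le\beta\},$$
so by (2) the offloads with $U_t<a$ cost at most $2s+2\Lambda$.

The remaining offloads occur in audit tests. Test $j$ ends with $Y-\delta_jN/2\le2/\delta_j+1\le3/\delta_j$. On its interval, $\tilde G-\delta_j/2\ge\tilde G/2$. Optional stopping therefore gives
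$$\mathbb E[\tau]\int_I\tilde G\le6/\delta_j .$$
The interval $[a,a+b_{j+1})$ has the same length as $I$ and no larger gaps. Hence the offloads with $U_t\ge a$ in this test cost at most $12/\delta_j$. By (10), these costs sum to at most $18s$. $\blacksquare$

*Proof of Theorem 2(b).* Let $X$ be the sum inside (1), with gaps $\tilde g$, over the slots before the fallback. By Lemma 5,
$$\mathbb EX\le\sum_{n\ge0}4^{-n}(20\cdot2^nr+2\Lambda)\le40r+3\Lambda .$$

Let $n$ be least with $2^nr\ge M$. The phases are exhausted with probability at most $4^{-n}$, which contributes at most $4^{-n}M\le r$.

It remains to account for alarms. The sum in (6) is a martingale. The sum in (5) is at most $X$ plus the martingale
$$\sum_{t'\le t}D_{t'}(Z_{t'}-\tilde g_{i_{t'}})\mathbf 1\{i_{t'}\ge k\}.$$
By Hoeffding's lemma and Ville's inequality, each of these $2K$ martingales reaches $M/2$ with probability at most $e^{-M^2/(8T)}\le1/(2KT)$. By Markov's inequality, an alarm has probability at most $1/T+2\,\mathbb EX/M$. By Lemma 1, it contributes at most $1+2\,\mathbb EX$.

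The total regret is at most $3\,\mathbb EX+r+1\le122r+9\Lambda$. $\blacksquare$

### C. Proof of Theorem 3

In this subsection, $c$, $C$ and $T_0$ depend only on $\rho$, and $c,C$ may change from line to line.

**Lemma 6.** For a $\rho$-regular instance and every $r\ge1$,
$$\Psi(r)\le\frac{CT\lambda}{K(e^{r/(\rho K)}-1)}.\tag{11}$$
If $T\ge T_0$ and $1\le r\le\lambda\sqrt T$, then also
$$\Psi(r)\ge\frac{cT\lambda}r\,e^{-Cr/K}.\tag{12}$$

*Proof.* For (11), assume $a<1$ and take $v=u^*-\lambda/\rho\ge0$ in (3). Since $1/K\le\lambda$ and $T\lambda^3\ge1$, we get $\epsilon\le(1+\rho+\sqrt\rho)\lambda$. By (4),
$$r\le\int_h^\infty\frac{\rho\,dx}{x(x+1/K)}=\rho K\log\Big(1+\frac1{Kh}\Big).$$
Solving for $h$ proves (11).

For (12), let $d=a-u^*$. By (2), $r\ge(T/\rho)(d^2/2+d/K)$, so
$$d\le\sqrt{2\rho r/T},\qquad d\le\rho rK/T .$$
As $r\le\sqrt T$, the first bound gives $1-a\ge1/(2\rho)$ for $T\ge T_0$. We claim that
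$$rd\le C,\qquad\epsilon\ge c\lambda e^{-r/K}.\tag{13}$$

- Suppose $\lambda=1/K$. Then $rd\le\rho r^2K/T\le\rho$. If $v<u^*$, we have $G^-(v)\ge\lambda/\rho$. If $v\ge u^*$, we have $(T(a-v))^{-1/2}\ge\lambda(\rho r/K)^{-1/2}\ge c\lambda e^{-r/K}$.
- Suppose $\lambda=T^{-1/3}$. Then $r\le T^{1/6}$ and $d\le CT^{-5/12}$, so $rd\le C$. If $v\le u^*-\lambda$, we have $G^-(v)\ge\lambda/\rho$. Otherwise $a-v\le C\lambda$, and $(T(a-v))^{-1/2}\ge c\lambda$.

This proves (13). Now put $z=d+1/K$, so that $G(a+x)\le\rho(x+z)$. Since $\int_{1-a}^\infty x^{-2}dx\le2\rho$, equation (4) gives
$$\rho r\ge\int_h^{1-a}\frac{dx}{x(x+z)}\ge\frac1z\log\Big(1+\frac zh\Big)-2\rho .$$
Using $r\ge1$ and $e^x-1\le xe^x$, we obtain
$$h\ge\frac z{e^{3\rho rz}-1}\ge\frac{e^{-3\rho rz}}{3\rho r}.$$
Together with (13), this proves (12). $\blacksquare$

*Proof of Theorem 3.* Put $Q=T\lambda/B$, so that $V=K\log(1+Q/K)\le Q$.

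(a) Let $r=1+32\rho R^S_\pi(\nu)$. It suffices to show $r\ge cV$. Since $V\le\lambda\sqrt T$, this is immediate if $T<T_0$ or $r>\lambda\sqrt T$.

Otherwise, Theorem 1 applies because $\kappa\ge1/\rho$. With (12), it gives $re^{Cr/K}\ge cQ$ for some $c\le1$. Since $xe^{Cx}\le e^{(C+1)x}-1$ for $x\ge0$,
$$(C+1)\frac rK\ge\log\Big(1+\frac{cQ}K\Big)\ge c\log\Big(1+\frac QK\Big).$$

(b) Take $r=\max\{1,\rho K\log(1+C'Q/K)\}$ with $C'\ge1$. Then $r\le1+\rho C'V$. Doubling $r$ at least halves the right side of (11), so
$$\sum_{n\ge0}\Psi(2^nr)\le2CB/C' .$$
Theorem 2(a) gives $B^A_\pi\le B$ once $C'$ and $B/M$ are large enough. Theorem 2(b) gives the regret on $\nu$. $\blacksquare$

## Appendix B

### A. Proof of Proposition 1

Let $n=\lceil K/r\rceil$ and $x=n/K\in[1/r,2/r]$, so that $x\le1/4$. Obtain $\nu'$ from $\nu_{\rm cal}$ by reversing the signs of the first $n$ positive gaps. This curve is single-crossing, and its changed accuracies lie in $[1/4,1/2]$.

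The top $\lceil n/2\rceil$ changed levels have total mass at least $x/2$ and original gaps at least $x/2$. Those among them with $p_i>1/2$ have mass at most $4r/(Tx)\le x/4$, because $16r^3\le T$. Let $J$ consist of the others, so that $w(J)\ge x/4$.

Apply Lemma 2 with $\kappa=1/2$. Every changed gap is at most $x$, so the right side is at most $64xr\le128$. Hence $A'_J\ge e^{-128}Tx/16$. The regret on $\nu'$ is at least $xA'_J/2\ge cT/r^2$. $\blacksquare$

### B. Proof of Theorem 4

*The policy.* Use epochs of lengths $n=1,2,4,\dots$, and truncate the last one at $T$. Truncation cannot increase (1). Offload every sample in the epochs with $n<n_0=C_1\log T$, where $C_1$ is a large constant.

At the start of a later epoch, let $O$ be the number of costs observed so far and $\hat\gamma$ their mean. Clip $\hat\gamma-\sqrt{2\log T/O}$ to $[\frac14,\frac34]$, round it down to a multiple of $1/K$, and call the result $\gamma_n$. The instance with $w_i=1/K$, $f_i=(i-\frac12)/K$ and cost $\gamma_n$ is 8-regular. Run HI-Audit on it with horizon $n$, using the budget $r_n$ that Theorem 3(b) supplies for
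$$B_n=\min\Big\{\frac B4\sqrt{\frac nT},\ \frac n{2048}\Big\}.$$
Because $K\le T$, the hypothesis of Theorem 3(b) holds when $C_1$ and $B/M$ are large enough.

*Worst case.* The regret is at most $2n_0+\sum_nB_n\le2n_0+0.86B\le B$.

*Calibrated instances.* Since $K\ge\sqrt T$, we have
$$r_n\le C(1+n^{2/3}/B_n),\qquad\text{and hence}\qquad\sum_nr_n\le C(\log T+T^{2/3}/B).$$
Let $R_n$ be the expected regret in the epoch of length $n$.

The observed costs are i.i.d., since each decision precedes its cost. By Hoeffding's inequality and a union bound over $O$, we have $|\hat\gamma-\gamma|\le\sqrt{2\log T/O}$ except with probability $2T^{-3}$. Suppose this holds at the start of the epoch, and $O\ge n/128$. Then
$$0\le\gamma-\gamma_n\le\beta:=C\sqrt{\log T/n}.$$
The nominal levels with $|g_i|\le\beta$ have mass at most $2\beta+1/K\le3\beta$. Theorem 2(b) therefore bounds the conditional regret of the epoch by $C(r_n+\log T)$. In every other case, this conditional regret is at most $B_n$.

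It remains to bound $\Pr(O<n/128)$. The levels with $f_i\le1/8$ have mass at least $1/16$ and true gaps at most $-1/8$. By the Chernoff bound, they receive at least $n/64$ samples in the previous epoch, except with probability $e^{-n/256}$. If they do and $O<n/128$, then at least $n/128$ of these samples were accepted. Markov's inequality gives
$$\Pr(O<n/128)\le e^{-n/256}+1024R_{n/2}/n .$$
Since $B_n\le n/2048$, we conclude that
$$R_n\le C(r_n+\log T)+\tfrac12R_{n/2}\qquad\text{for }n\ge n_0 .$$
Summing over the $O(\log T)$ epochs, and adding at most $2n_0$ for the initial ones, gives $\sum_nR_n\le C(T^{2/3}/B+\log^2T)$. $\blacksquare$
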